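# On the consistency of data-based histogram density estimators when the observations are not independent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider histograms on $\mathbb R^d$ whose cells are axis-parallel rectangles selected from the sample in an arbitrary way. Suppose the cells shrink and only $o(n)$ of them meet suitable compact sets of nearly full probability. We show that the histogram is then $L_1$ consistent for every density if the observations are stationary and strongly mixing with $\sum\alpha(n)/n<\infty$, or if they are $c\log\log n$-wise independent for some $c>0$. Among regular mixing rates the summability condition cannot be relaxed. Under pairwise independence the number of cells may be $o(n/(\log n)^{d-1})$, and $o$ cannot be replaced by $O$. The proofs rest on a geometric property of partitions into rectangles.

AMS Subject classification: Primary 62G07; Secondary 62G20, 60G10, 52C22.
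Key Words: data-based histogram, consistency, strong mixing, limited independence

---

Our aim is to remove the assumption of independence from the consistency theorem of Chen and Rubin [6], while keeping complete freedom in the choice of the rectangles.

Let $X_1,\dots,X_n$ take values in $\mathbb R^d$, with common law $\mu$ and density $f$. Write $\mu_n$ for the empirical measure and $\lambda$ for Lebesgue measure. Let $\pi_n$ be a countable partition of $\mathbb R^d$ into rectangles, that is, products of intervals. It may depend on the data in any way for which the quantities below are measurable. If $\Delta_n(x)$ is the cell containing $x$, the histogram is

$$f_n(x)=\begin{cases}\mu_n(\Delta_n(x))/\lambda(\Delta_n(x))&\text{if }0<\lambda(\Delta_n(x))<\infty,\\0&\text{otherwise.}\end{cases}\tag{1}$$

Examples are Scott's estimator [15], statistically equivalent blocks, and trees with axis-parallel splits.

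For independent observations and fixed partitions, consistency was characterized by Abou-Jaoude [1]. For data-based partitions, Chen and Rubin [6] allowed $o_p(n)$ shrinking cells when $d=1$ and $O_p(n^{1/2})$ when $d>1$. Chen, Davis and Rubin [5] studied rectangles of bounded aspect ratio. Chen and Zhao [7] obtained almost sure convergence with $o(n/\log n)$ rectangles, and Zhao, Krishnaiah and Chen [19] with $o(n)$. Lugosi and Nobel [11] admitted other shapes under a combinatorial condition. All of this work assumes independence.

For mixing sequences, histograms with fixed cells are treated in [16] and [12]. Uniform laws of large numbers carry over to absolutely regular sequences [13], but that argument replaces blocks by independent copies and is not available under strong mixing alone. Under mere ergodicity no density estimator is always consistent [2].

We use two sampling models.

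**(M)** $(X_t)_{t\in\mathbb Z}$ is strictly stationary and $\alpha(n)\to0$. Here $\alpha(n)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\sigma(X_t,t\le0)$ and $F\in\sigma(X_t,t\ge n)$.

**(L)** For each $n$, any $2r$ of $X_1,\dots,X_n$ are independent, where $r=r_n\ge1$. The sample may change with $n$.

The statement of Theorem 1 uses the following notation:

$$B_n(\varepsilon)=\{x:\operatorname{diam}\Delta_n(x)>\varepsilon\},\qquad s(n,K)=\#\{\Delta\in\pi_n:\Delta\cap K\neq\emptyset\},\tag{2}$$

$$H(n)=1+\sum_{j\le n}\alpha(j)/j.\tag{3}$$

**Theorem 1:** *Assume (M) or (L), and let (A) and (B) hold with convergence in probability. Then*

$$E\int|f_n-f|\,d\lambda\to0.\tag{4}$$

*Under (M), if (A) and (B) hold almost surely, then $\int|f_n-f|\,d\lambda\to0$ almost surely.*

**(A)** *$\mu(B_n(\varepsilon))\to0$ for every $\varepsilon>0$.*

**(B)** *For every $\varepsilon>0$ there is a nonrandom compact set $K$ with $\mu(K)\ge1-\varepsilon$ such that*

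$$\begin{cases}s(n,K)\,e^{cH(n)}/n\to0\ \text{ for every }c>0,&\text{under (M)},\\ s(n,K)\,(\log n)^{(d-1)/r}/n\to0,&\text{under (L)}.\end{cases}\tag{5}$$

Condition (5) reduces to $s(n,K)=o(n)$, in every dimension, if $\sum\alpha(n)/n<\infty$ or if $r\ge c\log\log n$. Thus the count known for independent data survives in both cases. Since $H(n)=o(\log n)$ under (M), the count $O(n^\theta)$ with $\theta<1$ requires no mixing rate at all. Condition (A) follows from the condition of that name in [6], so the theorem of [6] holds whenever the data are pairwise independent or satisfy $\sum\alpha(n)/n<\infty$. Theorem 2 below concerns sharpness. We do not treat the nonrectangular cells of [11].

The difficulty is that there are exponentially many unions of cells, while neither model supplies exponentially small probabilities. Lemmas 1 and 2 get around this. They break any union of cells into pieces from a fixed family, each piece consisting of $b$ boxes, and a given point lies in only about $(\log n)^{d-1}e^{Cb}$ possible pieces. With $b\approx\log\log n$, probabilities that are negative powers of $\log n$ then suffice. Lemmas 3–5 provide such probabilities under (M).

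A *dyadic box* is a product of $d$ dyadic subintervals of $[0,1)$. A side of length $2^{-e}$ has *level* $e$. The dyadic intervals form a binary tree, and we let $\operatorname{dist}(B,B')$ be the largest of the $d$ tree distances between corresponding sides. At most $2^{d(t+2)}$ boxes lie within distance $t$ of a given box. Constants $C_d$ depend only on $d$ and may change from line to line.

**Lemma 1:** *Let $k=2^m$. Let $\mathcal P$ be a family of disjoint dyadic boxes of volume $1/k$, and let $U$ be the part of $[0,1)^d$ left uncovered. After deleting boxes of total volume at most $4^{2d+1}\lambda(U)$, the rest can be listed as $B_1,B_2,\dots$ with*

$$\sum_j\operatorname{dist}(B_j,B_{j+1})\le C_dk.$$

The parity step below is related to the corner counts for tilings surveyed in [17].

**Proof:** Call $B\in\mathcal P$ *good* if $U$ occupies at most a fraction $2^{-d-1}$ of every dyadic box containing $B$. Doob's inequality, applied in each coordinate, shows that the maximal operator over dyadic boxes has $L_2$ norm at most $2^d$. So the boxes that are not good have total volume at most $4^d4^{d+1}\lambda(U)$. Delete them.

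Let $B$ be good, with levels $e_1,\dots,e_d$, and let $1\le h\le m/d$ be an integer. Let $B^h\supset B$ be the dyadic box with levels $\max(e_i-h,0)$, and let $N$ be the number of boxes of $\mathcal P$ contained in $B^h$. We claim that

$$N\ge2^{h-d-1}.\tag{6}$$

The set $T=\{i:e_i\ge h\}$ is nonempty. Take independent uniform points $x\in B$ and $y\in B^h$. For $S\subset T$, let $x^S$ have coordinates $y_i$ for $i\in S$ and $x_i$ otherwise. It is uniform on a dyadic box that contains $B$ and has volume $2^{h|S|}/k$.

Suppose $B'\in\mathcal P$ meets $B^h$ without being contained in it. For some $i$, the $i$th side of $B'$ strictly contains that of $B^h$, and necessarily $i\in T$. Then $x^S\in B'$ if and only if $x^{S\triangle\{i\}}\in B'$. So such boxes account for an even number of the sets $S$.

The total number of sets $S$ is even, and $x^\emptyset\in B$. Hence for some $S\ne\emptyset$ the point $x^S$ lies in $U$ or in one of the $N$ boxes. Taking probabilities gives $1\le2^d(2^{-d-1}+N2^{-h})$, which is (6).

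A box of volume $1/k$ inside $B^h$ has $i$th level between $e_i-h$ and $e_i+(d-1)h$, so it is within distance $(d+1)h$ of $B$. For $0\le h\le h_*=\lfloor m/d\rfloor$, let $\mathcal N_h$ be a maximal set of good boxes with mutual distances exceeding $2(d+1)h$. Then $\mathcal N_0$ contains all good boxes, and (6) gives $|\mathcal N_h|\le2^{d+1-h}k$.

For $h<h_*$, join each member of $\mathcal N_h$ to a member of $\mathcal N_{h+1}$ within distance $2(d+1)(h+1)$. Join the members of $\mathcal N_{h_*}$ by a path; its steps are at most $2m$. The resulting graph is connected and has total length at most $C_dk$. Walk around a spanning tree and omit repetitions. q.e.d.

**Lemma 2:** *Let $0<\eta<1$. There are $\delta_1,C_1>0$, depending only on $d$ and $\eta$, with the following property. For $k=2^m$ and each integer $1\le b\le\eta k$, there is a family $\mathcal D$ of subsets of $[0,1)^d$, each of volume $b/k$, such that:*

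*(i) no point lies in more than $(m+1)^{d-1}e^{C_1b}$ members of $\mathcal D$;*

*(ii) if at most $\delta_1k$ disjoint rectangles in $[0,1)^d$ leave at most volume $\eta$ uncovered, and $A$ is a union of some of them, then $A$ contains disjoint members of $\mathcal D$ of total volume at least $\lambda(A)-C_d\eta$.*

**Proof:** Let $\Lambda=\lceil C_d/\eta\rceil$, with the constant of Lemma 1. Let $\mathcal D$ consist of the unions of $b$ disjoint dyadic boxes of volume $1/k$ that can be listed along a path of length at most $\Lambda b$.

To specify such a list covering $x$, choose the position of the box containing $x$ (at most $b$ ways), its levels (at most $(m+1)^{d-1}$ ways), the step lengths (at most $2^{\Lambda b}$ ways), and the steps (at most $2^{d(\Lambda+2)b}$ ways). This proves (i).

For (ii), an interval of length $w$ is filled, up to length $\eta w$, by dyadic intervals of a common length in $(\eta w/4,\eta w/2]$. So a rectangle of volume at least $(4/\eta)^d/k$ is filled, up to a fraction $d\eta$, by disjoint dyadic boxes of volume at least $1/k$. Subdivide these to volume $1/k$. With $\delta_1=\eta(\eta/4)^d$, the smaller rectangles have total volume at most $\eta$. We obtain a family $\mathcal P$ with $\lambda(U)\le(d+2)\eta$.

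Apply Lemma 1 and retain only the listed boxes that lie in $A$. By the triangle inequality the path does not get longer. Cut it into consecutive runs of $b$ boxes. An incomplete final run has volume at most $\eta$. At most $\eta k/b$ runs have length exceeding $\Lambda b$, and their total volume is at most $\eta$. All other runs belong to $\mathcal D$. q.e.d.

**Lemma 3:** *Let the σ-fields $\mathcal A,\mathcal B$ have strong mixing coefficient at most $\alpha$. There are $u,v\ge0$, measurable for $\mathcal A,\mathcal B$ respectively, with $Eu\le1$ and $Ev\le1$, such that*

$$|\operatorname{Cov}(\xi,\zeta)|\le8\alpha\,(Eu\xi^2)^{1/2}(Ev\zeta^2)^{1/2}\tag{7}$$

*for all bounded $\mathcal A$-measurable $\xi$ and $\mathcal B$-measurable $\zeta$.*

**Proof:** Covariance is a bilinear form of norm at most $4\alpha$ on $L_\infty(\mathcal A)\times L_\infty(\mathcal B)$. By Grothendieck's theorem ([14], Theorem 2.1), a form of norm one on two real spaces of continuous functions is bounded by $2\Phi_1(\xi^2)^{1/2}\Phi_2(\zeta^2)^{1/2}$, for some positive functionals $\Phi_1,\Phi_2$ of norm one. This applies to $L_\infty$ spaces.

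By the Yosida–Hewitt decomposition [18], $\Phi_1$ is the sum of $E(u\,\cdot)$ and a part carried by events of arbitrarily small probability. The same holds for $\Phi_2$, with $v$ in place of $u$. Set $\xi$ and $\zeta$ equal to zero on these events and pass to the limit. q.e.d.

**Lemma 4:** *Under (M), for every nonrandom Borel partition into at most $k<n$ sets,*

$$E\sum_\Delta|\mu_n(\Delta)-\mu(\Delta)|\le C_2\Big(\frac{H(n)}{\log(n/k)}\Big)^{1/2},$$

*where $C_2$ is an absolute constant.*

The proof uses the Hilbert space embedding of the Jensen–Shannon divergence [8].

**Proof:** We may assume $n/k\ge16$. Choose $i$ with $k\le2^i<2k$. Since $\mu$ has no atoms, we may refine the partition to at most $2^{i+1}$ sets, each of mass at most $2^{-i}$. Let $V(L)$ be the expectation in the statement for the refined partition and sample size $L$. Since $LV(L)$ is subadditive, $V(2L)\le V(L)$ and $V(n)\le V(L)+2L/n$ for $L\le n$.

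For probability vectors $x,y$, put
$$J(x,y)=\operatorname{Ent}\Big(\frac{x+y}2\Big)-\frac{\operatorname{Ent}x+\operatorname{Ent}y}2,$$
where Ent is entropy. Pinsker's inequality gives $J(x,y)\ge\|x-y\|_1^2/8$.

For $a\ge0$ define $\psi(a)\in L_2(0,\infty)$ by $\psi(a)(s)=(1-e^{-sa})/s$. Then
$$\langle\psi(a),\psi(a')\rangle=(a+a')\log(a+a')-a\log a-a'\log a'.$$
With $\Psi(x)=(\psi(x_\Delta))_\Delta$, it follows that
$$J(x,y)=\log2-\tfrac12\langle\Psi(x),\Psi(y)\rangle,\qquad\|\Psi(x)\|^2=2\log2.$$
Also $\|\Psi(x)-\Psi(y)\|^2\le2\log2\,\|x-y\|_1$, because $|\psi(a)-\psi(a')|\le\psi(|a-a'|)$ pointwise.

Let $\xi_j,\zeta_j$ be the empirical vectors of the time intervals $(0,2^j]$ and $(2^j,2^{j+1}]$. The numbers $EJ(\xi_j,\zeta_j)$ are the successive increments of $E\operatorname{Ent}\xi_j$, so their sum is at most $(i+1)\log2$.

Let $J_j=\log2-\frac12\|E\Psi(\xi_j)\|^2$, the value of $EJ$ for two independent copies of $\xi_j$. Shifting the second interval by $g=2^{\lfloor j/2\rfloor}$ changes $\zeta_j$ by at most $2g2^{-j}$ in $\ell_1$. Apply (7) to each Hilbert space coordinate and sum by Cauchy–Schwarz. This gives
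$$|EJ(\xi_j,\zeta_j)-J_j|\le6\alpha(2^{\lfloor j/2\rfloor})+2^{-j/4}.$$
Consequently $\sum_{j<i'}J_j\le(i+1)\log2+CH(2^{i'})$ for every $i'$.

Each coordinate of $\xi_j$ is nonzero with probability at most $2^{j-i}$. By Cauchy–Schwarz, $J_j\ge(1-2^{j-i})\log2$, so $\sum_{j<i}J_j\ge(i-1)\log2$. By Pinsker's and Jensen's inequalities, $J_j\ge V(2^j)^2/8$. Hence for $i'>i$,
$$(i'-i)V(2^{i'})^2\le C'H(2^{i'}).$$
Take $i'=i+\lfloor\frac12\log_2(n/k)\rfloor$ and use $V(n)\le V(2^{i'})+4\sqrt{k/n}$. q.e.d.

**Lemma 5:** *Assume (M) and let $0<\varepsilon<1$. There are $\delta_2>0$ and $\kappa\ge1$, depending only on $\varepsilon$, with the following property. For each integer $p\ge30$ there are indicators $\beta_t^{(p)}$, obtained by shifting one function of the sequence, with $E\beta_t^{(p)}\le2^{1-p}$. If $Y_t=y(X_t)$ for a bounded function $y\le1$, and $L$ satisfies*

$$\alpha(L)\le e^{-\kappa p},\qquad E\Big(\frac1L\sum_{t=1}^LY_t\Big)_+\le\delta_2,$$

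*then for every $n$,*

$$P\Big(\sum_{t=1}^nY_t>2\varepsilon n+7\sum_{t=1}^n\beta_t^{(p)}\Big)\le(\kappa pL/n)^{p/14}.\tag{8}$$

*The indicators do not depend on $y$, $L$ or $n$.*

The recursion below follows the pattern of Ibragimov's moment bounds for ρ-mixing sequences [9]. The idea of ρ-mixing away from a small set appears in [4].

**Proof:** Put $\delta_2=\varepsilon/16$, $N=\lceil8p/\varepsilon\rceil$ and $L_0=\lceil8NL/\varepsilon\rceil$. Choose $\kappa$ so that, for all $p$ and $L$,
$$4Ne^Ne^{-\kappa p}\le1,\qquad8\cdot4^pe^{-\kappa p}\le1,\qquad4\varepsilon^{-14}L_0\le\kappa pL.$$
Let $g$ be the least positive integer with $\alpha(g)\le e^{-\kappa p}$, so $g\le L$. Write $\bar Y_I$ for the average over an integer interval $I$.

*A first bound.* Let $W_1,\dots,W_N\in[0,1]$ be the positive parts of the averages over $N$ alternate blocks of length $L$. The covariance bound $4\alpha\|\xi\|_\infty\|\zeta\|_\infty$, used repeatedly, gives
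$$Ee^{\sum W_i}\le(1+2\delta_2)^N+4Ne^N\alpha(g)\le2e^{2\delta_2N}.$$
By convexity, $Ee^{N\bar Y_I}\le2e^{2\delta_2N}$ whenever $2NL$ divides $|I|$. Any interval with $|I|\ge L_0$ becomes such an interval when at most $\varepsilon|I|/4$ points are removed. Markov's inequality therefore gives

$$P(\bar Y_I>\varepsilon/2)\le2e^{-\varepsilon N/8}\le2^{-p}\qquad(|I|\ge L_0).\tag{9}$$

*Exceptional times.* Take $u,v$ from Lemma 3 for $\sigma(X_t,t\le0)$ and $\sigma(X_t,t>g)$. Let $u_{t,i}$ and $v_{t,i}$ be the shifts by $t$ of
$$E(u\mid X_{1-i},\dots,X_0)\quad\text{and}\quad E(v\mid X_{g+1},\dots,X_{g+i}).$$
Let $\beta_t^{(p)}=1$ if $u_{t,i}>2^p$ or $v_{t,i}>2^p$ for some $i\ge1$. Doob's inequality gives $E\beta_t^{(p)}\le2^{1-p}$.

Call $t\in I$ *$I$-bad* if this happens for a variable $u_{t,i}$ or $v_{t,i}$ whose conditioning times all lie in $I$. This property depends only on the observations in $I$, and it persists when $I$ is enlarged. Put
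$$T_I=\Big(g+\sum_{t\in I}(Y_t-\varepsilon)-7\,\#\{I\text{-bad times}\}\Big)_+,\qquad M_j=E(T_{(0,j]}/j)^p.$$
For $|I|\ge L_0$ we have $T_I\le|I|$, and $P(T_I>0)\le2^{-p}$ by (9).

*The recursion.* Let $I=(0,j]$ with $j\ge4L_0$. For an integer $t\in[j/3,2j/3]$, put $I'=(0,t]$ and $I''=(t+g,j]$. Both lengths lie in $[j/4,2j/3]$, and $T_I\le T_{I'}+T_{I''}$. If $T_I>0$, there are fewer than $j/7$ $I$-bad times, so at least half of these $t$ are not $I$-bad. Thus
$$ET_I^p\le2\max_tE\big[(T_{I'}+T_{I''})^p;\ t\text{ not }I\text{-bad}\big].$$
For $x,y\ge0$ we have $(x+y)^p\le(5/4)^p(x^p+y^p)+(5/2)^p(xy)^{p/2}$. To handle the cross term, apply (7) to
$$\xi=T_{I'}^{p/2}1\{u_{t,t}\le2^p\},\qquad\zeta=T_{I''}^{p/2}1\{v_{t,j-t-g}\le2^p\}.$$
Since $(E\xi)^2\le2^{-p}E\xi^2$, and likewise for $\zeta$,
$$E\xi\zeta\le\big(2^{-p}+8\alpha(g)2^p\big)(E\xi^2E\zeta^2)^{1/2}\le2^{1-p}(ET_{I'}^p\,ET_{I''}^p)^{1/2}.$$
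Combining these bounds,
$$M_j\le8(5/6)^p\sup_{j'\ge j/4}M_{j'}\le e^{-p/10}\sup_{j'\ge j/4}M_{j'}.$$
Since $M_j\le1$ for $j\ge L_0$, iteration gives $M_n\le(4L_0/n)^{p/14}$ for $n\ge L_0$. The event in (8) implies $T_{(0,n]}>\varepsilon n$, so Markov's inequality proves (8). For $n<L_0$ the bound is trivial. q.e.d.

**Proof of Theorem 1:**

Define $q_n$ as in (1), with $\mu$ in place of $\mu_n$. Let $A_n$ be the union of the cells with $\mu(\Delta)>\mu_n(\Delta)$. Both measures have total mass one, so

$$\int|f_n-f|\le\int|q_n-f|+2\big(\mu(A_n)-\mu_n(A_n)\big).\tag{10}$$

Fix $0<\varepsilon<1$. Part (I) treats the first term, part (II) approximates $A_n$, and parts (III) and (IV) treat the two models.

**(I)** Choose a continuous $\varphi$ of compact support with $\int|f-\varphi|\le\varepsilon$, and let $\omega$ be its modulus of continuity. Averaging over cells is an $L_1$ contraction. Separating the cells of diameter at most $h\le1$ from the others gives
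$$\int|q_n-f|\le2\varepsilon+C_\varphi\,\omega(h)+2\mu(B_n(h)).$$
By (A), the first term of (10) tends to zero.

**(II)** Take $K$ from (B), and let $0<\eta\le1/2$. By the Lebesgue density theorem there are finitely many disjoint grid cubes, say $J$ of them, such that $K$ fills a fraction at least $1-\eta$ of each, and together they cover all but volume $\eta$ of $K$.

Given $k$ and $b$, place a scaled copy of the family of Lemma 2 in each cube, and call the combined family $\mathcal D$. At most $Jk/b$ of its members can be pairwise disjoint, and

$$\sum_{D\in\mathcal D}\mu(D)\le(m+1)^{d-1}e^{C_1b}.\tag{11}$$

Suppose $s(n,K)\le\delta_1k$. In each cube, apply Lemma 2 to the traces of the cells meeting $K$. We obtain a disjoint union $D^*\subset A_n$ of members of $\mathcal D$ with
$$\lambda((A_n\cap K)\setminus D^*)\le\eta\,(1+2C_d\lambda(K)).$$
Fix $\eta$ so small that sets of this volume have mass at most $\varepsilon$. Then

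$$\mu(A_n)-\mu_n(A_n)\le2\varepsilon+\mu(D^*)-\mu_n(D^*).\tag{12}$$

The constants $J,\delta_1,C_1$ are now fixed. Below, $c$ is a large constant chosen after them, and $n$ is large.

**(III)** Assume (L). We may replace $r$ by $\min(r,\lceil\log\log n\rceil)$, which changes (5) by a bounded factor. Take $b=r$. Choose $k=2^m$ so that $M=n/(Jk)$ lies between $c(\log n)^{(d-1)/r}$ and twice that number. By (B), $s(n,K)\le\delta_1k$ with probability tending to one.

A sum $S$ of $2r$-wise independent indicators satisfies
$$P(|S-ES|\ge a)\le8\big((2rES+4r^2)/a^2\big)^r$$
([3], Lemma 2.3; for $r=1$ this follows from Chebyshev's inequality). Say that $D$ *fails* if
$$\mu(D)-\mu_n(D)>\varepsilon\big(\mu(D)+b/(Jk)\big).$$
Taking $S=n\mu_n(D)$ and $a=\varepsilon(ES+Mr)$ shows that $D$ fails with probability at most $8(4/(\varepsilon^2M))^r$.

Let $Z_n$ be the sum of $\mu(D)$ over the failing members. By (11),
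$$EZ_n\le8\cdot3^{d-1}\big(4e^{C_1}/(\varepsilon^2c)\big)^r\le\varepsilon$$
for large $c$. Also $\mu(D^*)-\mu_n(D^*)\le2\varepsilon+Z_n$. Since $\varepsilon$ is arbitrary, (10) and (12) give (4).

**(IV)** Assume (M), and take $\delta_2,\kappa$ from Lemma 5. Put
$$b_n=\lceil\log\log n\rceil,\qquad L_n=\lceil ne^{-cH(n)}/b_n\rceil,$$
$$p_n=\big\lfloor\min\{b_n,\ \kappa^{-1}\log(1/\alpha(\lceil\sqrt n\rceil))\}\big\rfloor.$$
Let $k_n$ be the largest power of two not exceeding $ne^{-2cH(n)}$, and let $\mathcal D_n$ be the family for $k_n$ and $b_n$. Both $k_n$ and $L_n$ are $n^{1-o(1)}$. Hence $p_n\to\infty$ and $\alpha(L_n)\le e^{-\kappa p_n}$.

We also have

$$p_nH(n)\ge b_n/(4\kappa).\tag{13}$$

This is clear if $H(n)>\frac12\sqrt{\log n}$. Otherwise the inequality $\alpha(\lceil\sqrt n\rceil)\log\sqrt n\le H(n)$ gives $\alpha(\lceil\sqrt n\rceil)\le(\log n)^{-1/2}$, and (13) follows.

Members of mass zero may be ignored. Call $D\in\mathcal D_n$ *regular* if
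$$E\big(1-\mu_{L_n}(D)/\mu(D)\big)_+\le\delta_2.$$
This is a nonrandom property. A fixed disjoint family of irregular members, together with its complement, is a partition into at most $2JL_ne^{-cH(n)}$ sets. By Lemma 4 its total mass is at most $\delta_2^{-1}C_2(2/c)^{1/2}\le\varepsilon$ for large $c$. This bound holds for every such family, and therefore also for one selected from the data.

Put $\bar\beta_n=n^{-1}\sum_{t\le n}\beta_t^{(p_n)}$. For each $p_0$, the ergodic theorem applied to $\sum_{p\ge p_0}\beta_t^{(p)}$ gives $\limsup\bar\beta_n\le2^{2-p_0}$. So $\bar\beta_n\to0$ almost surely.

Say that a regular $D$ *fails* if
$$\mu(D)-\mu_n(D)>(2\varepsilon+7\bar\beta_n)\mu(D).$$
Apply Lemma 5 with $y=1-1_D/\mu(D)$. For large $c$ we have $\kappa p_nL_n/n\le e^{-cH(n)/2}$. By (13), $D$ fails with probability at most $\exp(-cb_n/(112\kappa))$.

The right side of (11) is at most $e^{Cb_n}$, with $C$ independent of $c$. So for large $c$, the sum $Z_n$ of $\mu(D)$ over the failing members satisfies $EZ_n\le(\log n)^{-4}$. Hence $Z_{n_i}\to0$ almost surely along $n_i=\lceil e^{\sqrt i}\rceil$.

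Given $n$, let $n'$ be the largest $n_i\le n$. Then $n'/n\to1$. Since $H$ is nondecreasing, (B) gives $s(n,K)/k_{n'}\to0$. Use (II) with the family $\mathcal D_{n'}$. From $\mu_n\ge(n'/n)\mu_{n'}$ we get
$$\mu(D^*)-\mu_n(D^*)\le(1-n'/n)+3\varepsilon+Z_{n'}+7\bar\beta_{n'}.$$
Together with (10) and (12), this proves convergence in probability or almost surely, according to the hypothesis. Since $\int|f_n-f|\le2$, (4) follows. q.e.d.

We turn to the sharpness of (5).

**Theorem 2:**

*(a) Let $d\ge2$. There are pairwise independent uniform samples on $[0,1)^d$, and data-based partitions of this cube into at most $n/(\log n)^{d-1}$ rectangles with diameters tending to zero, for which (4) fails.*

*(b) Let $0<a(n)\le1/2$ decrease to zero, with $n^{1/4}a(n)$ nondecreasing and $\sum a(n)/n=\infty$. For every density $f$ there is a stationary sequence with $\alpha(n)\le a(n)$, and a histogram satisfying (A) and $s(n,K)=o(n)$ for all compact $K$, such that $E\int|f_n-f|\to2$.*

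For nonrandom shrinking partitions, Chebyshev's inequality shows that $o(n)$ cells suffice under pairwise independence. The factor $(\log n)^{d-1}$ is therefore exactly the price of selecting the cells from the data. We do not know whether the exponent $(d-1)/r$ is best for fixed $r>1$.

**Proof:** (a) We use the standard random affine construction. Let $n=2^\nu$ and index the sample by $t\in\mathbb F_2^\nu$. Let the $j$th binary digit of the $i$th coordinate of $X_t$ be $\langle a_{ij},t\rangle+c_{ij}$, where all $a_{ij}\in\mathbb F_2^\nu$ and $c_{ij}\in\mathbb F_2$ are independent and uniform. The $X_t$ are uniform and pairwise independent.

Let $m$ be the largest integer with $2^m\le n/(\log n)^{d-1}$. Consider the dyadic grids with levels $e_i\ge m/(2d)$ and $\sum e_i=m$. Their number is of order $m^{d-1}$. Select one with the most empty cells.

Associate with each grid the $2^{m-d}$ sets $\xi\subset\{(i,j):j\le e_i\}$ that contain every $(i,e_i)$. Altogether these are at least $c'n$ distinct sets, for some $c'>0$. The events $\sum_{(i,j)\in\xi}a_{ij}=0$ have probability $1/n$ and are pairwise independent. By the second moment method, one of them occurs with probability at least $c'/(1+c')$.

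In that case the digits indexed by $\xi$ have the same sum modulo 2 for every observation. Half the cells of the corresponding grid are then empty, so $\int|f_n-f|\ge1/2$.

(b) After multiplying $a$ by a constant, it suffices to obtain $\alpha(n)\le Ca(n)$ with $C$ absolute. Put
$$G(z)=\prod_{j\le z}(1-a(j)/j),\qquad\gamma(y)=G(y-1)a(y)/y.$$
Then $\gamma$ is a law on the positive integers with tail $G$. Since $a\le1/2$,

$$G(y-1)/G(j)\le2\sqrt{j/y}\qquad(1\le y\le j).\tag{14}$$

Let $\nu$ be the σ-finite stationary renewal measure on sets $S\subset\mathbb Z$ with gap law $\gamma$, normalized by $\nu(0\in S)=1$. Take a Poisson process of triples $(S,w,x)$ with intensity $\nu\times dw\times\mu$, where $w>0$. Let $X_t$ be the $x$ of the triple with least $w$ among those with $t\in S$. This sequence is stationary, with marginal $\mu$.

*Inconsistency.* Use a grid of cubes of volume $1/k_n$, where $k_n=nG(n)^{1/2}$. Then $k_n\to\infty$ and $k_n=o(n)$. By (14), the expected number of triples with $w\le w_0$ whose set meets $[1,n]$ is
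$$w_0\sum_{z<n}G(z)\le4w_0nG(n).$$
The cells containing their points $x$ have expected total volume tending to zero, and expected empirical mass at least $1-e^{-w_0}$. Letting $w_0\to\infty$ gives $E\int|f_n-f|\to2$.

*Mixing.* Fix $g\ge1$. Let $-Z$ be the last point of $S$ in $(-\infty,0]$, let $\sigma$ be its first point in $[1,\infty)$, and let $\tau=g+Z'$ be its first point in $[g,\infty)$. We claim that

$$E(\tau^{-1/2}\mid Z=z)\le Ca(g)(z+g)^{-1/2}.\tag{15}$$

Given $Z=z$, the event $\sigma=y$ has probability at most $a(y)/(z+y)$. Since $\tau\ge\sigma$, summing over $y>g/2$ gives a contribution of the required size. The event $\sigma\le g/2$ has probability at most $2\sqrt{g/(z+g)}$.

Condition on a value $\sigma\le g/2$, and let $j=2^ig$ with $i\ge1$. If $j/2\le\tau\le j$, then the gaps after $\sigma$ that precede the first gap exceeding $j$ add up to at least $j/4$. By (14) and the regularity of $a$, their sum has mean
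$$\sum_{y\le j}y\gamma(y)/G(j)\le8ja(j).$$
So this event has probability at most $32a(g)$. Summing over $i$ gives $E(\tau^{-1/2}\mid\sigma)\le Ca(g)g^{-1/2}$, and (15) follows.

The matrix $\nu(Z=z,Z'=z')$ has row sums $G(z)$, and it is symmetric, as one sees by reversing the gaps between $-Z$ and $\tau$. Given $(Z,Z')$, the sets $S\cap(-\infty,0]$ and $S\cap[g,\infty)$ are independent, with laws depending only on $Z$ and $Z'$ respectively. Schur's test with weights $(z+g)^{-1/2}$, together with (15), now gives
$$|\langle\phi,\phi'\rangle|\le\theta\|\phi\|\,\|\phi'\|,\qquad\theta=Ca(g),$$
in $L_2$ of the intensity. Here $\phi$ is any function of $(S\cap(-\infty,0],w,x)$ and $\phi'$ any function of $(S\cap[g,\infty),w,x)$.

For square integrable Poisson functionals,
$$\operatorname{Cov}(F,F')=\sum_{j\ge1}\frac1{j!}\langle T_jF,T_jF'\rangle,$$
where $T_jF$ is the expected $j$th difference obtained by adding points ([10], Theorem 1.1). If $F$ depends on $(X_t)_{t\le0}$ and $F'$ on $(X_t)_{t\ge g}$, these kernels lie in the $j$th tensor powers of the two subspaces above. So $|\langle T_jF,T_jF'\rangle|\le\theta^j\|T_jF\|\,\|T_jF'\|$. When $\theta\le1$, Cauchy–Schwarz gives $|\operatorname{Corr}(F,F')|\le\theta$. In all cases $\alpha(g)\le\theta$. q.e.d.

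We close with two applications. The first extends Corollary 1 of [6] to dependent data.

**Corollary 1:** *Let $d=1$ and assume (M), with no condition on the rate. Let all cells have length $h_n=C\hat\sigma_nn^{-\theta}$, where $\hat\sigma_n$ is the sample standard deviation and $0<\theta<1$. If $E|X_1|^{2/(1+2\theta)}<\infty$, then $\int|f_n-f|\to0$ almost surely.*

**Proof:** The moment condition makes $\sum_nE\min(1,X_n^2/n^{1+2\theta})$ finite. By Kronecker's lemma, $h_n\to0$ almost surely, which gives (A). By the ergodic theorem, $\liminf\hat\sigma_n>0$. So $s(n,K)=O(n^\theta)$ almost surely, which gives (B). q.e.d.

**Corollary 2:** *Assume (M) with $\sum\alpha(n)/n<\infty$, in any dimension. If every rectangle of $\pi_n$ contains at least $j_n$ observations, $j_n\to\infty$, and (A) holds almost surely, then $\int|f_n-f|\to0$ almost surely.*

**Proof:** There are at most $n/j_n$ cells, and $H$ is bounded. q.e.d.
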